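# Tight Regret Exponents for Thompson Sampling Based on Deep Representation in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling based on Deep Representation (TSDR) takes its mean from a trained network and its variance from the last hidden layer alone. We determine the cost of this shortcut for wide ReLU networks of fixed depth in the neural tangent regime. We consider contextual bandits with bounded reward norm and constant effective dimension, where the known bound for full-gradient sampling is $\tilde O(\sqrt T)$. For unit contexts in dimension $d\ge4$ with nonnegative inner products, the worst-case regret of optimally tuned TSDR is

$$\tilde\Theta\Big(\min\big\{T^{2/3},\ \sqrt{dT}+T^{\frac{4d-4}{7d-4}}\big\}\Big).$$

This is polynomially worse than $\sqrt T$ for every $d\ge5$. The lower bound holds for every deterministic schedule of hyperparameters. With a unit ridge on the normalized features the best rate is $\tilde\Theta(T^{5/6})$, and without the design matrix it is nearly linear. Computing the variance from the 0/1 pattern of the representation restores $\tilde O(\sqrt T)$ regret, still without a backward pass during serving.

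## 1 Introduction

In a contextual bandit, an agent repeatedly sees one feature vector per arm, chooses an arm, and observes only that arm's reward. Thompson Sampling (TS) [2] explores by perturbing each predicted reward according to its uncertainty.

When the predictor is a neural network, this uncertainty is expensive to compute. NeuralTS [3] uses the gradient with respect to all weights. It has regret $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) [4]. TSDR [1] keeps the same mean but uses only the last hidden layer for the variance. Its variant TSDR-T is shown in [1] to match NeuralTS under the assumption that the gradients of all other layers are negligible. Whether the matrix-free variant TSDR-P also has square-root regret is left open there.

Under the standard NTK initialization, that assumption fails at every context (Section 4). One might hope that tuning compensates for the missing layers, since the variance can be inflated and the ridge reduced. We determine how far tuning can go. The table summarizes our results for wide networks on instances with bounded reward norm and constant $\tilde d$, as defined in Section 2.

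| Source of the variance | Worst-case regret |
|---|---|
| Representation without design matrix (TSDR-P), any scale | $\tilde\Theta(T)$ |
| Representation, with the tuning of NeuralTS | $\tilde\Theta(T)$ |
| Representation, unit ridge, best scale | $\tilde\Theta(T^{5/6})$ |
| Representation, best ridge and scale | $\tilde\Theta(\min\{T^{2/3},\sqrt{dT}+T^{(4d-4)/(7d-4)}\})$ |
| 0/1 pattern of the representation | $\tilde O(\sqrt T)$ |

For fixed $d$, the optimal exponent is $1/2$ at $d=4$, is $16/31$ at $d=5$, and increases to $4/7$. It equals $2/3$ once $d\ge T^{1/3}$. The first row answers the question of [1] negatively in the NTK regime. All bounds hold at finite, polynomial width.

Section 2 fixes the setting, and Section 3 presents the algorithms and the intuition. Section 4 states the theorems. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in Appendix A.

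## 2 Preliminaries

Fix a depth $L\ge2$. Positive constants $c,C$ depend only on $L$ and may change from line to line. The horizon $T$ exceeds such a constant, and $\ell=\log T$. The symbols $\tilde O,\tilde\Theta$ hide only these constants and powers of $\ell$, so they hide no dependence on $d$.

**Network.** Following [5], let

$$F(x;W)=\sqrt m\,W_L\,\mathrm{ReLU}(W_{L-1}\cdots\mathrm{ReLU}(W_1x))$$

have width $m$. Initial entries are independent, with law $\mathcal N(0,2/m)$ in the hidden layers and $\mathcal N(0,1/m)$ in the last. To make the initial output zero we use

$$f(x;w)=\big(F(x;W)+F(x;W')\big)/\sqrt2,\qquad w=(W,W'),$$

where $W'$ starts as a copy of $W$ with its last layer negated. The initial weights are $w_1$. The deep representation $f_{\rm repr}(x;w)$ is the gradient of $f$ with respect to the last layer. Define

$$\phi=f_{\rm repr}/\sqrt m,\qquad \phi^{\rm B}=\mathbf 1\{f_{\rm repr}>0\}/\sqrt m,$$

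with the indicator taken coordinatewise.

**Kernels.** The arc-cosine functions [6] are

$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$

Put $\Sigma^{(0)}(u)=u$ and $\Sigma^{(j)}=\kappa_1\circ\Sigma^{(j-1)}$. As functions of $u=\langle x,x'\rangle$, the limiting kernels of $\phi$, $\phi^{\rm B}$ and $\nabla_wf/\sqrt m$ are, respectively,

$$\Sigma=\Sigma^{(L-1)},\qquad S=\kappa_0\circ\Sigma^{(L-2)},\qquad H=\Sigma+\frac12\sum_{i=0}^{L-2}\Sigma^{(i)}\prod_{j=i}^{L-2}\kappa_0\circ\Sigma^{(j)}.$$

Here $H$ is the NTK used in [3].

**Instances.** There are $K$ arms, with $2\le K\le T$. The contexts $x_{t,k}\in\mathbb R^d$, $d\ge4$, are fixed in advance. They are unit vectors with pairwise nonnegative inner products. This holds for nonnegative features, and also after the map $x\mapsto(x,1)/\sqrt2$.

Playing $x_t=x_{t,a_t}$ yields $y_t=h(x_t)+\xi_t$. The noise is conditionally 1-sub-Gaussian, and $\|h\|_H\le1$ in the reproducing kernel Hilbert space of $H$. The regret is

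$$\mathrm{Regret}_T=\mathbb E\Big[\sum_{t=1}^T\big(\max_kh(x_{t,k})-h(x_t)\big)\ \Big|\ w_1\Big].$$

Let $\mathbf H$ be the NTK matrix of all $TK$ contexts, and let $\Gamma=\log\det(I+\mathbf H)$. The effective dimension of [3], at unit regularization, is $\tilde d=\Gamma/\log(1+TK)$. We write $\mathcal I(T,d)$ for the instances with $\Gamma\le5\log T$. They all have $\tilde d\le5$.

## 3 Algorithms

We study a family containing both TSDR-T and TSDR-P. A *schedule* is a deterministic sequence of parameters $\lambda_t,A_t\in(0,\infty)$ and $\nu_t\in(0,\infty]$. It may depend on $T,d,m$ and need not be monotone.

> **Algorithm 1: TSDR with a general schedule.** For $t=1,\dots,T$:
>
> 1. Let $w_t$ minimize $\sum_{i<t}(f(x_i;w)-y_i)^2+m\lambda_t\|w-w_1\|^2$.
> 2. Put $\phi_i=\phi(x_i;w_{i+1})$ and $M_t=A_t^{-1}I+\nu_t^{-1}\sum_{i<t}\phi_i\phi_i^\top$.
> 3. Put $v_t(x)=\phi(x;w_t)^\top M_t^{-1}\phi(x;w_t)$.
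> 4. Draw independent scores from $\mathcal N(f(x_{t,k};w_t),v_t(x_{t,k}))$ and play the arm with the largest score.
>
> **TSDR-B (binarized TSDR)** uses $\phi^{\rm B}$ in place of $\phi$ in steps 2 and 3.

We call $\nu_t$ the *scale* and $\rho_t=\nu_t/A_t$ the *ridge*, because $v_t=\nu_t\phi^\top(\rho_tI+\sum_i\phi_i\phi_i^\top)^{-1}\phi$.

TSDR-T has constant parameters. Its ridge is $\lambda/m$ if $f_{\rm repr}$ is used as it stands, and $\lambda$ if it is normalized as in NeuralTS. TSDR-P, trained by step 1, has $\nu_t=\rho_t=\infty$ and $A_t\propto1/t$.

Two effects explain the rates. The first causes too little exploration. Suppose two contexts at distance $2\epsilon$ have been played often. The reward at their midpoint can still differ from both by order $\sqrt\epsilon$, but the representation interpolates the midpoint with error of order $\epsilon^{3/2}$. The midpoint then has standard deviation about $\sqrt A\,\epsilon^{3/2}$. Gains below $A^{-1/4}$ are therefore missed, at a cost of $TA^{-1/4}$.

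The second causes too much exploration. Placing $n$ contexts within distance $1/n$ of a bad arm adds only $O(1)$ to $\Gamma$. In high dimension each can point in a new direction and receive standard deviation $\sqrt A/n$. This costs regret $\sqrt A$, and balancing the two costs gives $T^{2/3}$. In fixed dimension the new directions run out, and a packing argument gives the smaller exponent.

Binarization avoids this conflict because $\phi^{\rm B}$, like the full gradient, varies as the square root of the distance.

## 4 Theoretical Analysis

Let $\Lambda=\max_t\max\{\lambda_t,1/\lambda_t\}$. All three theorems assume

$$m\ge\mathrm{poly}(T,d,\Lambda,\log(1/\delta))$$

for a polynomial depending only on $L$. For a given instance, each bound holds with probability at least $1-\delta$ over $w_1$. The required width does not depend on $A_t$ or $\nu_t$. Define

$$p=\frac{d-1}{3d},\qquad \mathcal R(T,d)=\min\Big\{T^{2/3},\ \sqrt{dT}+T^{\frac{4d-4}{7d-4}}\Big\}.$$

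**Theorem 1 (lower bounds).** *For every schedule there is a two-armed instance in $\mathcal I(T,d)$ on which Algorithm 1 has $\mathrm{Regret}_T\ge cR/\log^2T$. Here $R$ may be any of the following.*

1. *$R=\mathcal R(T,d)$, with no condition on the schedule.*
2. *$R=T^{5/6}\rho_0^{1/6}$, if $\rho_t\ge\rho_0$ for all $t$, where $1\le\rho_0\le T$. For TSDR-P this gives $R=T$.*
3. *$R=TB^{-1/4}$, if $\lambda_t\le T$ and $A_t,\nu_t\le B$ for all $t$, where $1\le B\le\sqrt T$.*

On $\mathcal I(T,d)$, the tuning of NeuralTS falls under part 3 with $B=O(\log T)$.

**Theorem 2 (matching upper bounds).** *Use constant parameters $\lambda=1$, $\nu\ge C\log T$ and $T^{-2}\le\rho\le1$. On every instance in $\mathcal I(T,d)$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T=\tilde O\Big(T(\rho/\nu)^{1/4}+\sqrt\nu\Big[\sqrt T+\min\big\{\rho^{-1/2},\ \sqrt{dT}+\rho^{-p}\big\}\Big]\Big).$$

*With $\nu=C\log T$, the better of $\rho=T^{-4/3}$ and $\rho=T^{-12d/(7d-4)}$ gives $\tilde O(\mathcal R(T,d))$. The choice $\rho=1$, $\nu=T^{2/3}$ gives $\tilde O(T^{5/6})$.*

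**Theorem 3 (binarization).** *Let $\bar\Gamma\ge\log T$. Run TSDR-B with $\lambda=\rho=1$ and $\nu=C\bar\Gamma\sqrt{\log T}$. On every instance with $\Gamma\le\bar\Gamma$,*

$$\mathrm{Regret}_T\le C\,\bar\Gamma\sqrt T\log T.$$

Theorem 3 matches the NeuralTS bound up to logarithms, at every effective dimension. TSDR-B uses the same forward pass and the same matrix size as TSDR-T.

Theorem 1 does not contradict the conditional guarantee of [1]. Assumption 1 there requires the gradient with respect to the hidden layers to have norm $o(\sqrt m)$. At our initialization its squared norm is $(H(1)-1+o(1))m$, and $H(1)-1=(L-1)/2$. Theorem 1 shows that this assumption cannot be dropped, even after retuning. Theorem 3 shows that binarization makes it unnecessary.

## 5 Related Work

Last-layer TS was studied empirically by Riquelme et al. [7]. Xu et al. [8] analyze a last-layer UCB rule under additional assumptions, with a regret term that depends on the network's fit to the rewards.

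The closest recent work is by Calvo-Ordóñez et al. [9]. They observe that last-layer posteriors underestimate NTK uncertainty, prove that a correction built from full gradients increases the variance, and test it on bandits. Wilson et al. [10] compare free energies and empirical performance and find little advantage in using all layers. We are not aware of an earlier regret separation between last-layer and full-gradient sampling that survives retuning.

Linear regret is known for TS with approximate inference [11] and for uninflated linear TS under a misspecified model [12]. Theorem 1 allows arbitrary inflation. Deb et al. [13] show that the NeuralTS bound can be vacuous, whereas we work where it is of order $\sqrt T$. Liu and Singh [14] prove lower bounds for adapting to unknown kernel regularity. Here the regularity is known, and the loss comes from the sampling rule.

Several of our tools are established. The difference in smoothness between $\Sigma$ and $H$ is known [15, 16], and their power series are analyzed in [17]. Bounding a kernel below by a localized one is a classical idea in scattered-data approximation [18]. Our upper bounds use the saturated-arm argument of [19] and the confidence sets of [20]. Sign codes have previously been used for count-based exploration [21].

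## 6 Conclusion

For wide ReLU networks and constant effective dimension, we have determined the best worst-case regret of TSDR up to logarithms in every dimension $d\ge4$. It is polynomially larger than $\sqrt T$ from $d=5$ onward, and binarizing the representation removes the loss.

Our lower bounds use deterministic schedules and prescribed context sequences. They do not cover networks that learn features. The optimal exponents for randomized schedules and for i.i.d. contexts remain open.

## Appendix A Proofs

### A.1 Kernel estimates

All points below are unit vectors with pairwise nonnegative inner products. The functions $\kappa_0,\kappa_1$ have nonnegative Taylor coefficients. Hence each $G\in\{\Sigma,H,S\}$ has an expansion $G(u)=\sum_j[G]_ju^j$ with $[G]_j\ge0$, and a feature map $\psi_G(x)=\bigoplus_j\sqrt{[G]_j}\,x^{\otimes j}$.

Put $\gamma_\Sigma=3$, $\gamma_H=\gamma_S=1$, and $\mathrm{tail}_G(N)=\sum_{j\ge N}[G]_j$.

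**Lemma 1.**

(a) $\|\psi_\Sigma(x)-\psi_\Sigma(x')\|\le\|x-x'\|$. For $G\in\{H,S\}$, $\|\psi_G(x)-\psi_G(x')\|^2\le C\|x-x'\|$.

(b) For each $x'$ there is a linear isometry $P$ from $\mathbb R^d$ into feature space with $\|\psi_\Sigma(x)-Px\|^2\le C\|x-x'\|^3$.

(c) $[H]_1\ge[\Sigma]_1\ge c$, and $\mathrm{tail}_G(N)\ge cN^{-\gamma_G/2}$ for all $N\ge1$.

*Proof.* On $[0,1]$ we have $\kappa_1'=\kappa_0\in[1/2,1]$, $\kappa_1(1)=1$ and $1-\kappa_0(u)\asymp\sqrt{1-u}$. Thus $2^{-j}(1-u)\le1-\Sigma^{(j)}(u)\le1-u$. Since $\Sigma'=\prod_{j\le L-2}\kappa_0\circ\Sigma^{(j)}$, it follows that

$$H(1)-H(u)\ \asymp\ 1-S(u)\ \asymp\ 1-\Sigma'(u)\ \asymp\ \sqrt{1-u}.\tag{1}$$

Together with $\Sigma(u)\ge u$, this proves (a).

For (b), set $Px'=\psi_\Sigma(x')$. For $v\perp x'$, set

$$Pv=\bigoplus_j\sqrt{[\Sigma]_j}\sum_{i=1}^jx'^{\otimes(i-1)}\otimes v\otimes x'^{\otimes(j-i)}.$$

Then $Pv\perp Px'$ and $\|Pv\|^2=\Sigma'(1)\|v\|^2=\|v\|^2$. With $u=\langle x,x'\rangle$,

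$$\|\psi_\Sigma(x)-Px\|^2=2-2u\Sigma(u)-2(1-u^2)\Sigma'(u)\le2(1-u^2)(1-\Sigma'(u)).$$

Now apply (1).

For (c), the arcsine series gives $[\kappa_1]_{2j}\asymp j^{-5/2}$ and $[\kappa_1]_1=1/2$. The latter implies $[\Sigma]_j\ge2^{2-L}[\kappa_1]_j$ for every $j$. This proves the claims for $\Sigma$, and $[H]_1\ge[\Sigma]_1$ is immediate.

For $G\in\{H,S\}$, (1) gives

$$(1-e^{-1})\,\mathrm{tail}_G(N)\le G(1)-G(1-1/N)\le CN^{-1/2}.$$

Summing tails yields $\sum_{j<N}j[G]_j\le C\sqrt N$. Therefore

$$c\sqrt s\le G(1)-G(1-s)\le Cs\sqrt N+\mathrm{tail}_G(N).$$

Take $s$ to be a small constant times $1/N$. ∎

Given past points $x_i$, at most $T$ in number, define

$$Q_G(\alpha)=\Big\|\psi_G(x)-\sum_i\alpha_i\psi_G(x_i)\Big\|^2,\qquad V_G(x;\nu,A)=\min_\alpha\big\{\nu\|\alpha\|^2+AQ_G(\alpha)\big\}.$$

The ridge regression identity shows that $V_G$ is the variance of Algorithm 1 computed with the features $\psi_G$. In the same way,

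$$v_t(x)=\min_\alpha\Big\{\nu_t\|\alpha\|^2+A_t\Big\|\phi(x;w_t)-\sum_{i<t}\alpha_i\phi_i\Big\|^2\Big\}.\tag{2}$$

If $\nu=\infty$, only $\alpha=0$ is allowed. Deleting past points can only increase $V_G$.

**Lemma 2.** Let $0<r\le1$, and let $n$ be the number of past points within distance $r$ of $x$.

(a) If $n\ge1$, then $V_\Sigma\le\nu/n+Ar^2$, and $V_G\le\nu/n+CAr$ for $G\in\{H,S\}$.

(b) $V_G\ge c\min\{A(r/\sqrt\ell)^{\gamma_G},\ \nu/(n+1)\}$.

(c) The $G$-matrix of $J$ points at pairwise distance at least $r$ has least eigenvalue at least $c(r/\sqrt{\log 2J})^{\gamma_G}$.

*Proof.* For (a), take $\alpha$ uniform on the $n$ points and use Lemma 1(a).

Let $G_N(u)=\sum_{j\ge N}[G]_ju^j$. Both $G_N$ and $G-G_N$ are positive semidefinite kernels. For points at distance at least $r$,

$$0\le G_N/\mathrm{tail}_G(N)\le e^{-Nr^2/2}.$$

For (b), take $N=\lceil\ell/r^2\rceil$ and $g_i=G_N(\langle x,x_i\rangle)/\mathrm{tail}_G(N)$. Then $\|g\|^2\le n+1$. Projecting onto $\psi_{G_N}(x)$ gives

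$$Q_G(\alpha)\ge Q_{G_N}(\alpha)\ge\mathrm{tail}_G(N)\,(1-\langle\alpha,g\rangle)^2.$$

Either $\langle\alpha,g\rangle\le1/2$ or $\|\alpha\|^2\ge1/(4(n+1))$. Lemma 1(c) completes the argument.

For (c), take $N=\lceil2\log(2J)/r^2\rceil$. By diagonal dominance, the $G_N$-matrix has least eigenvalue at least $\mathrm{tail}_G(N)/2$. ∎

We also need a determinant bound. If $u_i=u_i'+u_i''$ and the $u_i'$ span at most $J$ dimensions, then

$$\log\det\Big(I+\sum_iu_iu_i^\top\Big)\le J\log\Big(1+2\sum_i\|u_i'\|^2\Big)+2\sum_i\|u_i''\|^2.\tag{3}$$

This follows from $uu^\top\preceq2u'u'^\top+2u''u''^\top$ and from $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$.

### A.2 Finite width

Let $\mu_t$ minimize $\sum_{i<t}(\mu(x_i)-y_i)^2+\lambda_t\|\mu\|_H^2$. Put $\eta=T^{-10}/\Lambda$.

**Lemma 3.** With probability at least $1-\delta$ over $w_1$, the following hold for all histories with $|y_i|\le T$, all rounds $s,t$, and all contexts $x,x'$ of the instance.

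(a) $|f(x;w_t)-\mu_t(x)|\le\eta$.

(b) $|\langle\phi(x;w_s),\phi(x';w_t)\rangle-\Sigma(\langle x,x'\rangle)|\le\eta$.

(c) If $\rho_t\ge T^{-6}$, then $\frac12V_\Sigma(x;\nu_t,A_t)\le v_t(x)\le2V_\Sigma(x;\nu_t,A_t)$.

Parts (b) and (c) also hold with $\phi^{\rm B},S$ in place of $\phi,\Sigma$.

*Proof.* We use two published estimates, stated for fixed depth.

- By [5, Lemma 4.1], if $\omega\le c(\log m)^{-3/2}$, the following holds with probability at least $1-CTK\exp(-cm\omega^{2/3})$. The linearization of $F$ at initialization has error at most $C\omega^{4/3}\sqrt{m\log m}$, at all contexts and all weights within distance $\omega$.
- By [22, Theorem 3.1], if $m\ge C\zeta^{-4}\log(C/\delta')$, each entry of the initial empirical NTK is within $\zeta$ of its limit with probability at least $1-\delta'$. Our normalized kernel is the average of theirs and the last-layer kernel, which is treated next.

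Comparing the training objective with its value at $w_1$ gives $\|w_t-w_1\|\le\omega:=\sqrt{\Lambda T^3/m}$.

(b) At initialization, condition successively on each layer. The inner products in the next layer, and those of its activation indicators, are averages of independent subexponential variables. Bernstein's inequality and the Hölder continuity of $\kappa_0,\kappa_1$ give error at most $\eta/2$ at polynomial width.

The hidden weight matrices have operator norm $O(1)$ with high probability. So preactivation vectors, and hence $\phi$, move by $O(\omega)$ during training. In the last hidden layer, an $O(\omega^{2/3})$ fraction of the initial preactivations lie within $\omega^{2/3}/\sqrt m$ of zero, again with high probability. At most an $O(\omega^{2/3})$ fraction can move by more than this amount. Thus $\phi^{\rm B}$ moves by $O(\omega^{1/3})$.

(a) Put $\theta=\sqrt m(w-w_1)$. The minimizers of the true and linearized objectives both satisfy $\|\theta\|^2\le\Lambda T^3$. On this ball the two predictions, and the two objectives, differ by at most $\mathrm{poly}(T,\Lambda)\,m^{-1/6}\sqrt{\log m}$.

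The linearized objective is $2/\Lambda$-strongly convex. Hence the two minimizers give predictions within $\eta/2$ of each other at polynomial width. The linearized predictor is ridge regression with the empirical NTK. It is $\mathrm{poly}(T,\Lambda)$-Lipschitz in the kernel entries, so it is within $\eta/2$ of $\mu_t$.

(c) Write $Q$ for $Q_\Sigma(\alpha)$ or $Q_S(\alpha)$. Since $\sqrt Q\ge1-\sqrt T\|\alpha\|$, we have $1+\|\alpha\|^2\le2Q+3T\|\alpha\|^2$. By (b), the objective in (2) differs from its kernel version by at most

$$A_t\eta(1+\|\alpha\|_1)^2\le A_t\eta T\,(2Q+3T\|\alpha\|^2)\le\tfrac12\big(A_tQ+\nu_t\|\alpha\|^2\big).\qquad∎$$

From now on we work on the event of Lemma 3.

### A.3 Proof of Theorem 1

Divide all scores in round $t$ by $\tau_t=T/(T+\lambda_t)$. This leaves the actions and $\rho_t$ unchanged. In this subsection, $f$ and $\mu_t$ denote the means divided by $\tau_t$, and $A_t,\nu_t,v_t$ denote the original quantities divided by $\tau_t^2$. Formula (2) and Lemma 3(c) remain valid, and $|f-\mu_t|\le2T^{-10}$.

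We *force* a context by assigning it to both arms. Let $z=(e_1+e_2)/\sqrt2$.

**Lemma 4.** Let $T^{-1}\le s\le1$ and $h=cs\langle e_2,\cdot\rangle$, with no noise. Suppose that in $n$ specified rounds arm 1 is within $1/10$ of $e_1$, arm 2 is within $1/10$ of $z$, and $v_t(x_{t,1})\ge s^2$ on every history. Then $\mathrm{Regret}_T\ge cns$.

*Proof.* Since $[H]_1\ge c$, we can ensure $\|h\|_H\le s$. The unscaled ridge estimate is $(\lambda_t+D)^{-1}Dh$, where $D=\sum_{i<t}\psi_H(x_i)\psi_H(x_i)^\top$ has norm at most $TH(1)$. The estimate therefore has norm at most $C\tau_ts$, and so $|f|\le Cs$ after rescaling.

In a specified round, the score difference is Gaussian with mean at least $-Cs$ and variance at least $s^2$. Arm 1 is thus played with probability at least $c$, and its gap is at least $cs$. ∎

**Lemma 5.** Let $0\le\epsilon\le1/2$ and $x_\pm=e_1\cos\epsilon\pm e_2\sin\epsilon$. Suppose the history consists of $n\ge1$ observations of reward $0$ at each of $x_\pm$, and $n'\ge T/7$ observations of reward $b>0$ at $e_3$. Then $\mu_t(e_3)-\mu_t(e_1)\ge cb$.

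*Proof.* By symmetry, the unscaled estimate has the form

$$qH(\langle e_3,\cdot\rangle)+q'\big[H(\langle x_+,\cdot\rangle)+H(\langle x_-,\cdot\rangle)\big].$$

The normal equations are

$$q'\big(\lambda_t/n+H(1)+H(\cos2\epsilon)\big)=-qH(0),\qquad q\big(\lambda_t/n'+H(1)\big)+2q'H(0)=b.$$

The first gives $q'=-\vartheta q$ with $0\le\vartheta\le1/2$. The second then gives $q\ge b/(\lambda_t/n'+H(1))\ge c\tau_tb$. The unscaled difference is

$$q\big(H(1)-H(0)\big)+2q'\big(H(0)-H(\cos\epsilon)\big).$$

Its first term is at least $cq$, and its second is nonnegative. ∎

**Classifying the rounds.** Fix a target $R\in[\sqrt T,T]$. Put $\Delta=R/T$, and let $c_0$ be a small constant. Assign each round $t>T/2$ to the first type that applies:

1. $A_t\ge T^4$.
2. $\nu_t\le c_0/\ell$.
3. $\min\{A_t,\nu_t/T\}\ge c_0\Delta^2/\ell$.
4. $A_t\le c_0\Delta^{-4}/\ell$.
5. None of these.

Some type contains a set $\mathcal T$ of at least $T/10$ rounds, and we choose the instance accordingly. In types 3–5 we have $\rho_t\ge T^{-6}$, so Lemma 3(c) applies.

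We will use a *packing of size $n$*, where $10\le n\le T$. It consists of $n$ points within $1/n$ of $e_1$ and $n$ points within $1/n$ of $z$, at pairwise distance at least

$$r_n=\tfrac12n^{-d/(d-1)},\qquad\text{so that}\quad r_n^3=\tfrac18n^{-1/p}.$$

To construct it, take a maximal $r_n$-separated set in the tangent ball of radius $1/(2n)$ at each center. By volume this set has at least $n$ points. Lift it to the sphere. The packing is offered over $n$ rounds, with one new point from each cluster per round.

**Type 1.** Offer a packing of size $T$. We have $1/p\le4$. By Lemmas 2(c) and 3(b), the Gram matrix of $\phi(x_{t,1};w_t),\phi_1,\dots,\phi_{t-1}$ has least eigenvalue at least $cT^{-4}\ell^{-3/2}-T\eta$. So (2) gives $v_t(x_{t,1})\ge c\ell^{-3/2}$ on $\mathcal T$. Lemma 4 yields regret at least $cT\ell^{-3/4}$.

**Type 2.** Force $e_1$ in rounds 1 and 2. Offer $\{e_1,e_3\}$ on $\mathcal T$, and force $e_3$ in all other rounds. Let $h=b\langle2e_1+e_3,\cdot\rangle$ for a small constant $b$. The noise is uniform on $\{\pm2b\}$ at $e_1$ and zero at $e_3$.

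With probability $1/4$ the first two rewards are zero. On this event, until $e_1$ is played again, Lemma 5 with $\epsilon=0$ shows that $e_3$ leads in mean by $cb$ in every round of $\mathcal T$. Taking $\alpha$ to be a coordinate vector in (2), both variances are at most $\nu_t+4\eta A_t\le2c_0/\ell$.

For small $c_0$, each such round therefore plays $e_1$ with probability at most $T^{-2}$. By a union bound, the regret is at least $cT$.

**Type 3.** Offer $\{e_1,z\}$ in every round. Lemma 2(b) with $r=1$ gives $v_t(e_1)\ge c\Delta^2\ell^{-5/2}$ on $\mathcal T$. Lemma 4 yields regret at least $cR\ell^{-5/4}$.

**Type 4.** Put $\epsilon=\Delta^2/2$. Begin by forcing each of $x_\pm$ for $\lfloor T/6\rfloor$ rounds. Offer $\{e_1,e_3\}$ on $\mathcal T$, and force $e_3$ in all other rounds. There is no noise. By Lemma 2(c) with $J=4$, there is an $h$ with $\|h\|_H\le1$ and

$$h(x_\pm)=0,\qquad h(e_3)=b,\qquad h(e_1)=2b,\qquad b=c\Delta.$$

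Consider $t\in\mathcal T$ such that $e_1$ has not yet been played. By Lemma 5, $e_3$ leads in mean by $c\Delta$. We claim that both variances are at most $Cc_0\Delta^2/\ell$.

If $A_t<c_0\Delta^2/\ell$, take $\alpha=0$. Otherwise $\nu_t/T<c_0\Delta^2/\ell$, because the round is not of type 3. Averaging over the plays of $e_3$ gives $v_t(e_3)\le C\nu_t/T$. For $e_1$, Lemma 1(b) gives

$$\Big\|\psi_\Sigma(e_1)-\tfrac12\big(\psi_\Sigma(x_+)+\psi_\Sigma(x_-)\big)\Big\|\le(1-\cos\epsilon)+C\epsilon^{3/2}\le C\Delta^3.$$

Averaging over the plays of $x_\pm$ thus gives $v_t(e_1)\le C\nu_t/T+CA_t\Delta^6$, which proves the claim.

For small $c_0$, each such round plays $e_1$ with probability at most $T^{-2}$. The regret is at least $cT\Delta=cR$.

**Type 5.** Here $A_t>c_0\Delta^{-4}/\ell$ and $\nu_t>c_0/\ell$. The argument now depends on the target.

*Target $R=T^{(4d-4)/(7d-4)}$.* Then $\Delta^{-4}=R^{1/p}$. Offer a packing of size $n=\lfloor R\rfloor$ in $n$ rounds of $\mathcal T$, and force $z$ otherwise. In these $n$ rounds, no past point lies within $r_n/2$ of arm 1. Lemma 2(b) gives

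$$v_t(x_{t,1})\ge c\min\{A_tR^{-1/p}\ell^{-3/2},\ \nu_t\}\ge c\ell^{-5/2}.$$

Lemma 4 yields regret at least $cR\ell^{-5/4}$.

*Target $R=\min\{T^{2/3},\sqrt{dT}\}$.* Put $d'=\min\{d-2,T\}$ and $j(t)=3+(t\bmod d')$. In every round offer

$$x_{t,1}=e_1\cos(1/T)+e_{j(t)}\sin(1/T),\qquad x_{t,2}=z.$$

Let $J$ index the earlier plays of the context $x_{t,1}$, so that $|J|\le T/d'$. Keeping only coordinate $j(t)$ of the linear term of $\psi_\Sigma$ gives

$$Q_\Sigma(\alpha)\ge cT^{-2}\Big(1-\sum_{i\in J}\alpha_i\Big)^2.$$

Either this sum is at most $1/2$, or $\|\alpha\|^2\ge d'/(4T)$. Hence on $\mathcal T$,

$$v_t(x_{t,1})\ge c\min\{A_t/T^2,\ \nu_td'/T\}\ge c\Delta^2/\ell,$$

where we used $\Delta^6\le T^{-2}$ and $\Delta^2\le2d'/T$. Lemma 4 yields regret at least $cR\ell^{-1/2}$.

The larger of these two targets is at least $\mathcal R(T,d)/2$. This proves the bound in part 1.

For part 2, take $\Delta^6=\rho_0/T$. A round of type 5 would satisfy $\min\{A_t,\nu_t/T\}\ge A_t\rho_0/T>c_0\Delta^2/\ell$, which is the condition for type 3. So type 5 is empty.

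For part 3, use the target $TB^{-1/4}/\ell$. Since $\tau_t\ge1/2$, the rescaled $A_t,\nu_t$ are at most $4B$. Types 1, 3 and 5 are then empty. Types 2 and 4 give a constant fraction of the target.

**Membership in $\mathcal I(T,d)$.** All inner products in these instances are nonnegative. Each instance has at most four centers such that the distances from the $2T$ contexts to their nearest centers sum to at most 2. Lemma 1(a) and (3) give

$$\Gamma\le4\log(1+4TH(1))+C<5\ell.\qquad∎$$

*Remark.* Most of these instances repeat contexts, while [3] assumes $\mathbf H\succ0$. To meet that assumption, move the contexts by distinct, sufficiently small amounts towards $(e_1+e_3)/\sqrt2$ and keep $h$. Inner products stay nonnegative, and Lemma 2(c) gives $\mathbf H\succ0$. By continuity, $\Gamma\le5\ell$ still holds, and Lemma 3 at accuracy $\eta/2$ implies its conclusions for the unperturbed kernel values and means. The same proof then applies.

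### A.4 Proofs of Theorems 2 and 3

**Lemma 6.** Let $E_t$ be events determined before round $t$, with $\Pr(E_t)\ge1-2/T$. Suppose that on $E_t$ every offered context satisfies $|f(x;w_t)-h(x)|\le\sqrt{v_t(x)}+\varepsilon$. Then

$$\mathrm{Regret}_T\le C\sqrt\ell\ \mathbb E\sum_t\mathbf 1_{E_t}\min\{1,\sqrt{v_t(x_t)}\}+4T\varepsilon+C.$$

*Proof.* We follow [19]. Condition on a history in $E_t$. Put $s_k=\sqrt{v_t(x_{t,k})}$ and $u_k=(1+\sqrt{6\ell})s_k+\varepsilon$. With probability at least $1-2/T^2$, each score is within $u_k$ of its arm's true mean. Call this event $\mathcal G$.

Call arm $k$ *unsaturated* if its gap is at most $u_k+\varepsilon$. An optimal arm is unsaturated. Let $j$ be the unsaturated arm with the smallest $s_j$.

With probability at least $1/8$, the event $\mathcal G$ holds and the optimal arm's score exceeds its sampling mean by at least one standard deviation. That score is then at least the optimal reward minus $\varepsilon$, so the played arm is unsaturated. Hence

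$$\min\{1,s_j\}\le8\,\mathbb E\min\{1,s_{a_t}\}.$$

On $\mathcal G$, comparison with arm $j$ bounds the gap of $a_t$ by $2u_j+u_{a_t}+\varepsilon$. All gaps are also at most $C$. So on $\mathcal G$ this gap is at most

$$C\sqrt\ell\big(\min\{1,s_j\}+\min\{1,s_{a_t}\}\big)+4\varepsilon.$$

Take expectations and sum over $t$. ∎

**Lemma 7.** Let $U\subseteq[T]$, $n\ge1$ and $0<r\le1$. Suppose each $t\in U$ has at most $n$ earlier indices $i\in U$ with $\|x_i-x_t\|\le r$. Then $|U|\le C\Gamma(n+\sqrt\ell/r)$.

*Proof.* Compute $V_H(x_t;1,1)$ using only the earlier indices in $U$. The chain rule for determinants and Lemma 2(b) give

$$\Gamma\ge\sum_{t\in U}\log\big(1+V_H(x_t;1,1)\big)\ge\frac{c|U|}{n+\sqrt\ell/r}.\qquad∎$$

We apply Lemma 7 to the level sets $U_s=\{t:\varsigma_t\ge s\}$ of nonnegative sequences $\varsigma_t$. If $|U_s|\le a/s^2+b/s$ for $0<s\le1$, then

$$\sum_t\min\{1,\varsigma_t\}=\int_0^1|U_s|\,ds\le2\sqrt{aT}+b\ell+1.\tag{4}$$

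**Confidence bounds.** Put $\sigma_t(x)^2=V_H(x;1,1)$ and $\beta=1+\sqrt{\Gamma+2\ell}$. Apply [20, Theorem 2] in the span of the contexts' features. With probability at least $1-1/T$, it gives

$$|\mu_t(x)-h(x)|\le\beta\sigma_t(x)$$

for all rounds and contexts. Let $E_t$ be the event that this holds in round $t$ and that $|y_i|\le T$ for all $i<t$. Then $\Pr(E_t)\ge1-2/T$.

By Lemma 2(a), at most $2/\sigma_t(x)^2$ past points lie within distance $c\sigma_t(x)^2$ of $x$. Also $\sigma_t(x)\le C$. Lemma 2(b) at this radius gives

$$V_\Sigma(x;\nu,A)\ge c\min\{A\sigma_t(x)^6\ell^{-3/2},\ \nu\sigma_t(x)^2\},\qquad V_S(x;1,1)\ge c\,\sigma_t(x)^2\ell^{-1/2}.\tag{5}$$

**Proof of Theorem 2.** Here $\beta^2=O(\ell)$, so $\nu\ge C\beta^2$. By (5) and Lemma 3(c), on $E_t$ each context satisfies either $\beta\sigma_t\le\sqrt{v_t}$ or $\sigma_t^4\le C\beta^2\ell^{3/2}/A$. Thus Lemma 6 applies with

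$$\varepsilon=\tilde O\big((\rho/\nu)^{1/4}\big)+\eta.$$

Put $\varsigma_t^2=V_\Sigma(x_t;1,1/\rho)$, so that $v_t(x_t)\le2\nu\varsigma_t^2$ on $E_t$. By (4), it suffices to prove the two estimates

$$|U_s|=\tilde O\big(s^{-2}+\rho^{-1/2}s^{-1}\big),\qquad |U_s|=\tilde O\big(ds^{-2}+\rho^{-p}s^{-1}\big).\tag{6}$$

For the first, take $r=s\sqrt{\rho/2}$. By Lemma 2(a), each $x_t$ with $t\in U_s$ has at most $2/s^2$ past points within distance $r$. Now apply Lemma 7.

For the second, put $\epsilon=(c\rho s^2)^{1/3}\le1$ with $c$ small. Suppose $n$ members of $U_s$ lie within $\epsilon$ of one context. Restricting the history to these members only increases their variances. Apply the determinant chain rule to the vectors $\psi_\Sigma(x_t)/\sqrt\rho$, and then (3) with Lemma 1(b). This gives

$$ns^2/2\le d\log(1+2T/\rho)+Cn\epsilon^3/\rho\le4d\ell+ns^2/4.$$

Hence $n\le n_0:=16d\ell/s^2$.

Define $r$ by $r^d=(\epsilon/4)^{d-1}/n_0$, and note that $r\le1/4$. We claim that at most $n_0+1/r$ members of $U_s$ lie within distance $r$ of any context. This is immediate if $r\le\epsilon$.

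If $r>\epsilon$, take a maximal $\epsilon$-separated subset of these members. On the cap of radius $r$, projection to the tangent space shrinks distances by a factor of at most $\sqrt2$. By volume, the subset has at most

$$(1+2\sqrt2\,r/\epsilon)^{d-1}\le(4r/\epsilon)^{d-1}$$

points. The $\epsilon$-balls around them cover all the members in the cap, which therefore number at most $n_0(4r/\epsilon)^{d-1}=1/r$. This proves the claim.

Lemma 7 now gives $|U_s|\le C\Gamma(n_0+\sqrt\ell/r)$. Since $d^{1/d}\le2$ and $d\ge4$,

$$\frac1r=n_0^{1/d}\Big(\frac4\epsilon\Big)^{\frac{d-1}{d}}\le C\ell^{1/4}\rho^{-p}s^{-\frac{2d+4}{3d}}\le C\ell^{1/4}\rho^{-p}s^{-1}.$$

This proves (6). The stated tunings follow by substitution. ∎

**Proof of Theorem 3.** We have $\beta^2\le C\bar\Gamma$. By (5), Lemma 3(c) and the choice of $\nu$, every context satisfies $\sqrt{v_t}\ge\beta\sigma_t$ on $E_t$. So Lemma 6 applies with $\varepsilon=\eta$.

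Put $\varsigma_t^2=V_S(x_t;1,1)$, so that $v_t(x_t)\le2\nu\varsigma_t^2$ on $E_t$. By Lemma 2(a), each $x_t$ with $t\in U_s$ has at most $2/s^2$ past points within distance $cs^2$. Lemma 7 gives $|U_s|\le C\bar\Gamma\sqrt\ell/s^2$. Combining (4) with Lemma 6,

$$\mathrm{Regret}_T\le C\sqrt{\ell\nu}\,\sqrt{\bar\Gamma\sqrt\ell\,T}+C\le C\,\bar\Gamma\sqrt T\log T.\qquad∎$$
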